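# Compression Progress at Realizable Runtimes: A Tight Time Hierarchy for Kolmogorov Complexity and the Shapes of Runtime Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that selects data by expected compression progress needs to know how description length can fall as computation grows. Existing theory answers this only after time is rescaled by the busy beaver function. We work with ordinary runtimes and use no complexity assumptions. We prove that for all $k<n$ and $t$, some $n$-bit string has no $k$-bit program running in time $t$, yet for every $d\le k$ has a program of about $k-d$ bits running in time about $2^dt$. This removes the exponential gap from the time hierarchy for Kolmogorov complexity, and no relativizing proof can improve the rate. We then show that every decreasing curve with slope bounded by a constant below half a bit per doubling of runtime is, to nearly optimal precision, the profile of about as many strings as counting permits. These counts determine the forecasts of the Length, Algorithmic, and Speed Priors. None of them penalizes stagnation exponentially, and the Algorithmic Prior learns every computable pattern of breakthroughs.

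## 1 Introduction

An open-ended learner repeatedly decides whether to keep working on an object or to move on. Its evidence is a curve: the shortest description of the object at each budget tried so far. Herrmann & Schmidhuber (2026) define the *interestingness* of the object as the expected further decline of this curve. They count the strings following each possible continuation, and conclude that the prospect of progress decays exponentially with the *stagnation length*, the distance from the last drop.

Their unit of time is one step of the busy beaver function. They identify this as a limitation, since all feasible computation fits within the first few units. They also ask which priors favor objects that keep yielding discoveries across many scales.

Both issues lead to a more basic problem. Which curves exist on an ordinary clock? Can a string resist compression for $n^{10}$ steps and yield after $n^{100}$? Can this happen repeatedly, at prescribed times, and for how many strings? Even the case of a single drop is a long-standing open question. The classical construction of a string without fast $k$-bit programs tries all of them, which multiplies the runtime by $2^k$.

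We make four contributions:

- We replace the factor $2^k$ by a polynomial. Each further doubling of runtime saves one bit, and this rate is optimal relative to an oracle (Theorem 3.1, Proposition 3.2).
- We construct and count strings with any prescribed sequence of sufficiently separated drops (Theorem 3.3).
- We realize every decreasing curve of slope at most $\alpha<1/2$ in logarithmic time (Theorem 3.4).
- We derive the forecasts of the three priors. In particular, the Algorithmic Prior gives constant probability to progress at every scale (Section 4).

We first review the methods that were previously available.

## 2 Known Routes to a Delayed Breakthrough

**Busy Beaver Rescaling.** Vereshchagin & Vitányi (2004) proved that every admissible shape is approximately the structure function of some string. Structure functions correspond to runtime profiles after busy beaver rescaling, and the strings of each shape can be counted (Vereshchagin & Shen, 2017). The error on the time axis is logarithmic in busy beaver units, so these results cannot distinguish polynomial from exponential time.

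**Exhaustive Diagonalization.** Hierarchies for time-bounded complexity go back to Hartmanis (1983) and Longpré (1986). The first string that no $k$-bit program prints in $t$ steps has a short description running in about $2^kt\log t$ steps. Whether this exponential gap is needed is the central question of Talebanfard (2011), who records it as open. We know of no earlier unconditional answer.

**Range Avoidance.** An incompressible string is a string outside the range of a decompressor. Building on Korten (2021), Chen et al. (2024) and Li (2024) find such strings using certificates that win every pairwise comparison. Korten & Pitassi (2024) arrange the certificates in a linear order. This is the work closest to ours, and we adopt its way of comparing trees. However, a certificate stores a whole program at each tree level, so it is far longer than the string we wish to compress. Our Lemma A.1 places the order on the $k$-bit programs themselves and gives every program an explicit improvement. The improvement uses the diagonal argument of Paris et al. (1988).

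**Compression by Hashing.** Extractors give short names to most elements of a small set (Buhrman et al., 2002), and expansion limits the number of elements whose names are all overloaded (Muchnik, 2002). We extend these ideas to cover every element while controlling decoding time. Our hash functions follow the source-splitting method of Ta-Shma et al. (2007).

## 3 Runtime Profiles on an Ordinary Clock

Fix a universal prefix machine $U$ that simulates other machines with logarithmic time overhead. Let $K^t(x)$ be the length of a shortest program printing $x$ within $t$ steps. Logarithms are binary. The *profile* of $x$ is the nonincreasing function

$$\kappa_x(j):=K^{2^j}(x),\qquad \kappa_x(\infty):=K(x).$$

One unit of $j$ is one doubling of the budget.

### 3.1 The Price of a Single Drop

**Theorem 3.1 (Time hierarchy).** *There is a constant $c$ such that, for all integers $1\le k<n$ and $\tau\ge0$, with $N=n+\tau$, some $x\in\{0,1\}^n$ has the following properties:*

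*(i) $\kappa_x(\tau)>k$.*

*(ii) $\kappa_x(\tau+d+c\log N)\le k-d+c\log N$ for every integer $0\le d\le k$.*

The proof is in Appendix A.1. For $k\ge c\log N$, take $d=\lceil c\log N\rceil$. Then programs of at most $k$ bits print strictly more $n$-bit strings in time $t\cdot\operatorname{poly}(n,\log t)$ than in time $t$. The exponential gap is therefore unnecessary.

All our constructions work relative to any oracle. Among such arguments, one bit per doubling is the best possible rate.

**Proposition 3.2.** *Relative to some computable oracle, every string $x$ and all integers $0\le i\le j$ satisfy*

$$\kappa_x(i+c\log N)\le\kappa_x(j)+(j-i)+c\log N,$$

*where $N=|x|+j+2$ and $c$ is a constant.*

See Appendix A.2.

### 3.2 Counting Strings with Prescribed Drops

A forecast requires more than one example. We need many strings, and each must stay incompressible between its drops.

A *staircase* consists of integer levels $n\ge k_0>\dots>k_q\ge0$ and integer times $0=\tau_0\le\tau_1\le\dots\le\tau_q$. Its drop sizes are $d_i=k_{i-1}-k_i$. Put $d_0=0$ and $\tau_{q+1}=\infty$.

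**Theorem 3.3 (Staircases).** *For every $\gamma\in(0,1]$ there is a constant $C$ with the following property. Given a staircase, let $N=n+\tau_q+2$ and $\Delta=C(q+1)\lceil\log N\rceil$. Suppose that*

$$\tau_{i+1}\ge\tau_i+d_i+(1+\gamma)d_{i+1}+\Delta\qquad(1\le i<q).\tag{1}$$

*Then at least $2^{k_q-\Delta}$ strings $x\in\{0,1\}^n$ satisfy, for all $0\le i\le q$,*

$$\kappa_x(\tau_i+d_i+\Delta)\le k_i+\Delta\quad\text{and}\quad\kappa_x(\tau_{i+1})\ge k_i-\Delta.\tag{2}$$

The proof occupies Appendices A.3–A.6. At most $2^{k_q+\Delta}$ strings can satisfy (2), so the count is tight at this precision. Taking many small steps gives arbitrary curves.

**Theorem 3.4 (Shapes).** *Fix $0<\alpha<1/2$. Let $n\ge2$ and $J\ge\log n$ be integers. Let $f:[0,\infty)\to[0,n]$ be nonincreasing, $\alpha$-Lipschitz, and constant on $[J,\infty)$. For a sufficiently large constant $C_\alpha$, put $\delta=C_\alpha\sqrt{J\log(n+J)}$.*

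*(i) The number of $x\in\{0,1\}^n$ with $|\kappa_x(j)-f(j)|\le\delta$ for all $j\ge\delta$ lies between $2^{f(J)-\delta}$ and $2^{f(J)+\delta}$. In particular, such a string exists.*

*(ii) Existence fails for some $f$ if $\delta$ is replaced by $o(\sqrt J)$, already for $J=n$.*

See Appendix A.7. The theorem is informative within polynomial time. At budget $n^a$, the curve can fall by $\alpha a\log n$ bits, while the error is $O(\sqrt a\log n)$.

### 3.3 How Time Is Exchanged for Bits

We order the $k$-bit programs so that each program $p$ proposes a string that only a larger program could print. The proposal of the largest program is then incompressible. To describe that program, we omit its last $d$ bits and recover them by comparing the $2^d$ completions.

For several drops, we encode a string that already has the later drops inside a program near the top of the order. Any program printing its proposal is also near the top. Such programs have short descriptions, which would compress the encoded string too early.

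## 4 Quantifying Future Progress at Realizable Runtimes

Fix a staircase satisfying (1), with $q\ge1$ and $\tau_1\ge d_1+\Delta$. Let $\hat E$ be the set of $n$-bit strings satisfying (2) for $i<q$. This is the observation: $q-1$ drops, followed by stagnation until the cutoff $\tau_q$. Let $E\subseteq\hat E$ consist of the strings that also satisfy (2) for $i=q$. They make a final drop of $d_q\pm2\Delta$ bits within $d_q+\Delta$ doublings after the cutoff.

All proofs for this section are in Appendix A.8.

### 4.1 Length Prior

The Length Prior $L$ gives equal weight to strings of equal length.

**Proposition 4.1.** $\;p_L(E\mid\hat E)=2^{-d_q\pm O(\Delta)}$.

The size of the drop sets its probability. Stagnation enters the exponent only through its logarithm, inside $\Delta$.

### 4.2 Algorithmic Prior

The Algorithmic Prior is $M(x)=\sum_{U(p)=x}2^{-|p|}$.

**Proposition 4.2.** $\;p_M(E\mid\hat E)\ge2^{-2\Delta}$.

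For example, after one drop and a plateau of $n$ doublings, a further drop of $n/4$ bits still has probability at least $n^{-O(1)}$.

We can also identify the forecast up to constant factors. Fix a computable horizon $J(n)$ with $\log n\le J(n)\le n$. Take $\delta$ from Theorem 3.4 for $\alpha=1/3$, rounded up to a computable integer, and let $w=15\delta$. The *progress record* $\rho(x)$ has one bit for each $1\le i<\lfloor J/w\rfloor$:

$$\rho_i(x)=1\quad\Longleftrightarrow\quad\kappa_x(iw)-\kappa_x((i+1)w)>2\delta.$$

Let $\mu_n$ be the distribution of this record under $M$, conditioned on $|x|=n$.

**Theorem 4.3.** *The following hold with constants depending only on $U$ and the function $J$:*

*(i) Every bit string $\rho$ of the record's length has $\mu_n(\rho)=\Theta(2^{K(n)-K(n,\rho)})$.*

*(ii) For every computable measure $\nu$ on binary sequences,*

$$\sum_i\mathbb E_{\rho\sim\nu}\,\mathrm{KL}\big(\nu(\cdot\mid\rho_{<i})\,\big\|\,\mu_n(\cdot\mid\rho_{<i})\big)\le K(\nu)+O(1).$$

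*(iii) The probability of progress in every window is bounded below by a positive constant.*

### 4.3 Speed Prior

We use the Speed Prior in the form $S(x)=2^{-Kt(x)}$, where $Kt(x)$ is the minimum of $|p|+\log\operatorname{time}(p)$ over programs for $x$.

**Proposition 4.4.** $\;p_S(E\mid\hat E)=2^{-d_q\pm O(\Delta)}$.

A string with a slow, short program also has a fast, long one, and the latter already secures its weight.

### 4.4 Discussion: What the Past Predicts

The exponential stagnation law of Herrmann & Schmidhuber does not carry over from busy beaver units to doublings. Under the Length and Speed Priors, the exponential cost attaches to the number of bits gained. Under the Algorithmic Prior, even that cost disappears.

Theorem 4.3 also answers their question about scale-free progress, up to any of the horizons considered: the Algorithmic Prior already gives it constant probability. Its forecast is Solomonoff induction on the whole record. It learns to expect uninterrupted progress, and it equally learns to expect breakthroughs separated by ever longer computable pauses.

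## 5 Conclusion & Future Work

Runtime profiles are unconditionally rich at ordinary time scales. A polynomial increase in time yields new compression, drops can be scheduled, and the strings following a schedule can be counted.

Two limits remain. First, we obtain individual drops at the optimal relativizing rate of $1$, but arbitrary curves only at slopes below $1/2$. The slopes from $1/2$ to $1$ are open. Second, profiles record which descriptions exist. They do not measure the effort of finding those descriptions, and a theory that also charges for this search would be closer to practical learning.

## A Mathematical Proofs

Numerical parameters are supplied to decoders in self-delimiting headers. All finite budgets that we simulate are at most $2^{N^{O(1)}}$, so simulation and clocks cost a factor $N^{O(1)}$. In asymptotic estimates we take $N$ large and absorb the remaining cases into the constants.

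### A.1 Proof of Theorem 3.1: Ordering the Programs

**Lemma A.1.** *For every $F:\{0,1\}^k\to\{0,1\}^{k+1}$ there are a strict linear order $\prec$ on $\{0,1\}^k$ and a map $\sigma:\{0,1\}^k\to\{0,1\}$ such that*

$$F(w)=p\,\sigma(p)\quad\Longrightarrow\quad p\prec w.$$

*Both are computed by fixed algorithms in time $k^{O(1)}$ with oracle access to $F$.*

*Proof.* **Stacks.** Write $F(w)=\operatorname{par}(w)\operatorname{bit}(w)$, where $\operatorname{par}(w)$ has $k$ bits. Let $\operatorname{top}_0(w)$ be empty, and set

$$\operatorname{top}_{j+1}(w)=\operatorname{top}_j(\operatorname{par}(w))\operatorname{bit}(w).$$

Put $B=k^2+k+1$. Parse $\operatorname{top}_B(v)$ as a record $(r(v),s_1(v),\dots,s_k(v),c(v))$ of $k+1$ strings of length $k$ and one bit.

**Trees.** Write $v[i]$ for the $i$th bit of $v$. For $1\le i\le k$ and a bit $b$, define

$$\operatorname{ch}_i(v,b)=\begin{cases}v&\text{if }b=r(v)[i],\\ s_i(v)&\text{otherwise.}\end{cases}$$

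Each $v$ is thus the root of a binary tree of depth $k$. Follow the path spelled by $v$ itself: $v_0=v$ and $v_i=\operatorname{ch}_i(v_{i-1},v[i])$. Define $\operatorname{diag}(v)=1-c(v_k)$ and the $B$-bit record

$$R(v)=\big(v,\ \operatorname{ch}_1(v_0,1-v[1]),\ \dots,\ \operatorname{ch}_k(v_{k-1},1-v[k]),\ \operatorname{diag}(v)\big).$$

For each address $a$ of length at most $k$, define a linear order $<_a$ on $\{0,1\}^k$ by comparing keys lexicographically.

- If $|a|=k$, the key of $v$ is $(\mathbf 1[c(v)=\operatorname{diag}(a)],\,v)$.
- If $|a|=i-1<k$, the key is $(\operatorname{ch}_i(v,0),\operatorname{ch}_i(v,1),v)$. Its coordinates are compared by $<_{a0}$, by $<_{a1}$, and in the usual order.

A comparison locates the first differing coordinate by equality tests and makes at most one recursive call. It therefore takes polynomial time. Let $<_*$ be the order at the empty address. We claim that

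$$\operatorname{top}_B(w)=R(v)\quad\Longrightarrow\quad v<_*w.\tag{3}$$

We show $v_i<_{v[1..i]}w$ by downward induction on $i$. For $i=k$, we have $c(w)=\operatorname{diag}(v)\ne c(v_k)$. For the step from $i$ to $i-1$, compare the level-$i$ children of $v_{i-1}$ and $w$. In direction $1-v[i]$ they coincide, by the definition of $R(v)$. In direction $v[i]$ they are $v_i$ and $w$, and $w$ is larger by induction. The case $i=0$ is (3).

**One bit at a time.** Call $j\in\{0,\dots,B-1\}$ *admissible* for $p$ if $\operatorname{top}_j(p)$ is a prefix of $R(\operatorname{par}^j(p))$. Zero is always admissible. Order pairs $(v,j)$ first by $<_*$ and then by $j$. Let $\operatorname{key}(p)$ be the largest pair $(\operatorname{par}^j(p),j)$ with $j$ admissible. Define $\prec$ by these keys, breaking ties in the usual order. If $\operatorname{key}(p)=(v,j)$, let $\sigma(p)$ be bit $j+1$ of $R(v)$.

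Suppose $F(w)=p\,\sigma(p)$. Then $\operatorname{par}^{j+1}(w)=v$, and $\operatorname{top}_{j+1}(w)$ is a prefix of $R(v)$. If $j+1<B$, then $\operatorname{key}(w)\ge(v,j+1)$. If $j+1=B$, then (3) gives $\operatorname{key}(w)\ge(w,0)>(v,j)$. In both cases $p\prec w$. ∎

We apply the lemma to the following map $F_{k,\tau}$. Given $w\in\{0,1\}^k$, run $U$ for $2^\tau$ steps. If it halts after reading a prefix of $w$ and prints at least $k+1$ bits, return the first $k+1$ of them. Otherwise return $0^{k+1}$. For $k,\tau\le N$, both $\prec$ and $\sigma$ are then computable in time $2^\tau N^{O(1)}$.

*Proof of Theorem 3.1.* Let $p$ be the largest element under $\prec$, and put $x=p\,\sigma(p)\,0^{n-k-1}$. If $\kappa_x(\tau)\le k$, padding a program for $x$ gives a $w$ with $F_{k,\tau}(w)=p\,\sigma(p)$. Then $w\succ p$, which is impossible. This proves (i).

For (ii), supply $n,k,\tau,d$ and the first $k-d$ bits of $p$. The decoder finds the largest of the $2^d$ completions, which is $p$, and prints $x$. This takes $2^{\tau+d}N^{O(1)}$ steps. ∎

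### A.2 Proof of Proposition 3.2: Optimality of the Rate

Put $c_u=\lceil\log(u+1)\rceil+2$. The oracle consists of cells $(u,j,a)$, where $0\le j\le u$ and $a\in\{0,1\}^{u+c_u}$. Each cell is a row of bits, initially zero.

At stage $u$, for every $j\le u$, run $U$ for $2^j$ steps on every string of length $u-j$. Freeze all cells queried. Through stage $u$, at most $(u+1)2^{u+1}$ cells have been frozen.

For each $j$, partition the cells $(u,j,\cdot)$ into blocks of $2^j$ consecutive addresses. There are at least $4(u+1)2^{u-j}$ blocks, and at most half are entirely frozen. Assign each of the at most $2^{u-j}$ outputs its own block containing an unfrozen cell. In that cell, write a flag $1$ followed by the output. Frozen cells never change, so all simulated runs are valid for the final, computable oracle.

Let $k=\kappa_x(j)$. If $k>|x|$, a literal description proves the claim. Otherwise $x$ was stored at stage $u=k+j\le N$. Supply $|x|,u,j,i$ and all but the last $i$ bits of its address. This takes $k+j-i+O(\log N)$ bits. Exactly one of the $2^i$ completions is flagged, so $x$ is recovered in time $2^iN^{O(1)}$. ∎

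### A.3 Hash Functions with Enumerable Fibers

We use three published constructions, each computable in deterministic polynomial time.

**(F1)** (Raz et al., 2002, instantiated with a linear code.) Fix $\epsilon>0$. For $u\le k$ there are linear maps $\operatorname{Ext}_g:\mathbb F_2^k\to\mathbb F_2^m$, with $|g|=O(\log^3k)$ and $u-O(\log^3k)\le m\le u$, having the following property. If $y$ is uniform on a set of size $2^u$ and $g$ is independent and uniform, then $(g,\operatorname{Ext}_g(y))$ is within statistical distance $\epsilon$ of uniform.

**(F2)** (Guruswami et al., 2009, Theorem 3.3, with $h=2$.) Let $G$ be irreducible of degree $k$ over a finite field $\mathbb F$. For $\xi\in\mathbb F$ and a polynomial $y$ of degree below $k$, put $V_\xi(y)=((y^{2^i}\bmod G)(\xi))_{0\le i<u}$. Every set $Y$ of at most $2^u$ such polynomials satisfies $\sum_\xi|V_\xi(Y)|\ge(|\mathbb F|-ku)|Y|$. In characteristic two these maps are $\mathbb F_2$-linear, and $G$ can be found in polynomial time (Shoup, 1990).

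**(F3)** (Naor & Naor, 1993, with the expander mixing lemma.) There is a set $\Gamma\subseteq\{0,1\}^b$, constructible in time $\operatorname{poly}(b,1/\epsilon)$, such that any two subsets of density greater than $\epsilon$ contain respective elements $y,y'$ with $y\oplus y'\in\Gamma$.

**Lemma A.2.** *For each $k$ there is a family of at most $D=(k+2)^{O(1)}$ permutations $\pi_s$ of $\{0,1\}^k$, uniformly computable and invertible in polynomial time, with the following property. Let $h_{s,b}$ be the first $b$ bits of $\pi_s$. For every $b\le k$ and every set $X$ with $|X|\le2^b$, some $s$ satisfies $|h_{s,b}(X)|\ge|X|/D$.*

*Proof.* Lengthening a prefix cannot reduce the number of its values. Passing to a subset and losing a factor two, we may therefore assume $|X|=2^b$. We may also assume that $b\ge1$ and $k$ is large. By Gaussian elimination, any linear map $\Psi$ of rank $r$ has an *invertible version* $\tilde\Psi$ on the same domain, whose first $r$ coordinates determine $\Psi$.

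**Step 1: long seeds.** Fix an integer $a\ge1$. We construct linear maps $\Phi_g$ with $u+a+3$ output bits and $O(\log^3k)$ seed bits. For every $Y$ of size $2^u$, all but a $2^{-a}$ fraction of pairs $(y,g)$ with $y\in Y$ will be *isolated*, meaning that no other element of $Y$ has the image $\Phi_g(y)$.

Apply (F1) with $\epsilon=2^{-a-2}$. A pair of seed and output whose fiber in $Y$ exceeds $2^{u-m+1}$ has more than twice its uniform probability. Such pairs therefore have total probability at most $2\epsilon$.

Append the first $m'=u-m+a+3$ bits of $\beta\,y(\xi)$. Here $y$ is read as a polynomial over $\mathbb F_2$, and $\beta,\xi$ are random elements of the field of size $2^{m'+\lceil\log k\rceil}$. Two distinct inputs collide on these bits with probability at most $2^{1-m'}$. The total failure probability is at most $2\epsilon+2^{u-m+1}2^{1-m'}=2^{-a}$.

**Step 2: small sets.** Let $1\le u\le\log^4k$. We construct $k^{O(1)}$ linear maps $\Psi$ with $u$ output bits, such that every $Y$ of size $2^u$ has $|\Psi(Y)|\ge2^{u-5}$ for one of them.

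Use (F2) with $|\mathbb F|$ the least power of two that is at least $2ku$. Some $V_\xi(Y)$ has at least $2^{u-1}$ elements, each of $O(\log^5k)$ bits. Apply Step 1 with $a=1$ to $2^{u-1}$ of these shorter strings. The seed now has $O((\log\log k)^3)$ bits. Some seed gives at least $2^{u-2}$ values of length $u+3$. Discard the last three bits.

Taking invertible versions proves the lemma for $b\le\log^4k$.

**Step 3: large sets.** Let $b>\log^4k$. Let $\eta=O(\log^3k)$ be a common positive seed length for Step 1 with $a=6$. Call a prefix *heavy* if at least $2^\eta$ elements of $X$ extend it. Each element of $X$ has a longest heavy prefix, and each prefix plays this role for fewer than $2^{\eta+1}$ elements. Hence some length $i<k$ has at least $2^{b-\eta-1}/k$ heavy prefixes. It has at most $2^{b-\eta}$.

Apply Step 2 to $2^\eta$ suffixes of each of these prefixes, padding with zeros as needed. By pigeonhole, one map $\Psi$ works for a set $Y$ of $2^u$ prefixes, where

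$$b-\eta-O(\log k)\le u\le b-\eta.$$

For a $k$-bit string $yz$ with $|y|=i$, write $\tilde\Psi(z)=gz'$ with $|g|=\eta$, and define

$$\pi(yz)=g\ \tilde\Phi_g(y)\ z'.$$

This is an efficiently invertible permutation.

The elements of $X$ give at least $2^{u+\eta-5}$ pairs $(y,g)$ with $y\in Y$. At most $2^{u+\eta-6}$ of them are not isolated. Thus $(g,\Phi_g(y))$ takes at least $2^{u+\eta-6}$ values. It is determined by a prefix of $\pi$ of length at most $\eta+u+9$. Since $\eta+u\le b$, the first $b$ bits of $\pi$ take at least $2^{u+\eta-15}\ge2^b/k^{O(1)}$ values.

There are only $k^{O(1)}$ choices of $(i,u,\Psi)$, and we include all of them in the family. ∎

### A.4 Describing Every Element Near the Top of an Order

Hashing describes most large elements quickly. The next lemma shows that the exceptions have slower but correspondingly shorter descriptions.

**Lemma A.3.** *Fix $\gamma\in(0,1]$. Let $a\le k\le N$ and $\theta=O(N)$. Suppose a linear order on $\{0,1\}^k$ is decided in time $2^\theta$ by a program of length $O(\log N)$. For each $x$ among its $2^a$ largest elements, there is an $e\in[0,a]$ such that*

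$$\kappa_x\big(\theta+k-a+(1+\gamma)e+O(\log N)\big)\le a-e+O(\log N).$$

*Proof.* Let $A$ be the set of the $2^a$ largest elements. Choose a power of two $H=N^{O(1)}$ with $H\ge1+2(N+1)D$. Let $Q=N^{O(1)}$ bound the overhead of one level of the recursion below. The exponents of $H$ and $Q$ are absolute constants. Then choose a power of two $P=N^{O(1)}$ large enough that

$$\log(QP)\le(1+\gamma)\log(P/H).\tag{4}$$

For large $N$ we have $\log P\le N$. Put $b_r=a-r\log(P/H)$.

**Weights.** Define integer weights $1\le\omega_r(x)\le P^r$ and sets $X_r=\{x:\omega_r(x)=P^r\}$, starting from $\omega_0\equiv1$. While $b_r\ge0$, put $\omega_{r+1}(x)=\omega_r(x)$ for $x\notin X_r$. For $x\in X_r$, put

$$\omega_{r+1}(x)=\min\Big\{P^{r+1},\ \min_s\sum_{\substack{y\succeq x\\ h_{s,b_r}(y)=h_{s,b_r}(x)}}\omega_r(y)\Big\}.\tag{5}$$

Each sum includes $x$, so $\omega_{r+1}(x)\ge P^r$ on $X_r$.

**Total weight.** Let $W_r=\sum_{x\in A}\omega_r(x)$. We prove by induction that $W_r\le2^aH^r$. This holds for $r=0$, and it implies $|X_r\cap A|\le2^{b_r}$.

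For $u\in\{P^r,2P^r,4P^r,\dots,P^{r+1}\}$, let $Y_u=\{x\in X_r\cap A:\omega_{r+1}(x)\ge u\}$. By Lemma A.2, $Y_u$ meets at least $|Y_u|/D$ fibers of some $h_{s,b_r}$. Because $A$ is upward closed, (5) shows that each of these fibers has $\omega_r$-weight at least $u$ inside $A$. Hence $u|Y_u|\le DW_r$, and

$$W_{r+1}\le W_r+\sum_u2u|Y_u|\le\big(1+2(\log P+1)D\big)W_r\le HW_r.$$

In particular, $X_r\cap A$ is empty once $b_r<0$.

**Computing the weights.** Put $T=2^{\theta+k-a}$. We claim that $\omega_r(x)$ can be computed in time $Q^{r+1}T\omega_r(x)$. This is clear for $r=0$.

To compute $\omega_{r+1}(x)$, first compute $\omega_r(x)$, and stop if $x\notin X_r$. Otherwise, for every $s$, list the fiber of $x$ by inverting $\pi_s$, and retain the elements $y\succeq x$. A fiber has $2^{k-b_r}\le2^{k-a}P^r$ elements, so this costs $N^{O(1)}TP^r$.

Now try $u=P^r,2P^r,4P^r,\dots,P^{r+1}$. Run each summation in (5) for $N^{O(1)}Q^{r+1}Tu$ steps. By induction, this finishes every sum of value at most $u$. At the first $u$ for which such a sum appears, return the smallest one. If none appears, return $P^{r+1}$.

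The last $u$ tried is at most $2\omega_{r+1}(x)$, which gives the claimed bound. By (4), all clocks and weights have $O(N)$ bits. The overhead $Q$ can therefore be fixed independently of the exponent of $P$.

**The description.** Each $x\in A$ lies in $X_r\setminus X_{r+1}$ for some $r$ with $b_r\ge0$. For some $s$, its sum in (5) is below $P^{r+1}$. Thus fewer than $P$ elements of $X_r$ lie at or above $x$ in that fiber.

Describe $x$ by the program for the order, the parameters, $r$, $s$, the value $h_{s,b_r}(x)$, and its rank among those elements. This takes $b_r+O(\log N)$ bits. The decoder sorts the fiber and evaluates $\omega_r$ from the top until it reaches $x$. Its runtime is at most $N^{O(1)}T(QP)^{r+1}$. Taking $e=r\log(P/H)$ and using (4) proves the lemma. ∎

### A.5 Adding One Drop

**Lemma A.4.** *Fix $\gamma\in(0,1]$. There is an integer $\lambda=O(\log N)$ such that the following holds, for it and for every larger value. Let $k,\ell,\tau\le N$ and $0\le b\le\min(k,\ell)$, with $k\ge1$. Suppose $m\in\{0,1\}^\ell$ satisfies*

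$$\kappa_m\big(\tau+(k-b)+(\ell-b)+\lambda+(1+\gamma)e\big)>b+\lambda-e\quad\text{for all }e\ge0.\tag{6}$$

*Then some string $x$ of length $k+1+\ell-b$ has the following properties:*

*(i) $\kappa_x(\tau)>k$.*

*(ii) A fixed algorithm computes $x$ from $m$ and $\lambda$ advice bits in time $2^{\tau+k-b+\lambda}$.*

*(iii) A fixed algorithm computes $m$ from $x$ and $\lambda$ advice bits in time $2^\lambda$.*

*Proof.* Order $\{0,1\}^k$ by Lemma A.1 for $F_{k,\tau}$, and let $A$ be its $2^b$ largest elements. Take the families $\pi_s$ and $\pi'_{s'}$ of Lemma A.2 for lengths $k$ and $\ell$. Write $h_s$ and $h'_{s'}$ for their $b$-bit prefixes, and let $D$ bound both losses. Take $\Gamma$ from (F3) with $\epsilon=1/(2D)$.

Say that $p\in\{0,1\}^k$ is *linked* to $z\in\{0,1\}^\ell$ if $h_s(p)\oplus h'_{s'}(z)\in\Gamma$ for some $s,s'$. Let $p(z)$ be the largest element linked to $z$. Enumerating fibers computes it in time $2^{\tau+k-b}N^{O(1)}$.

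We first show that $p(m)\in A$. Let $Z=\{z:p(z)\notin A\}$. If $|Z|\ge2^b$, then some $h_s(A)$ and some $h'_{s'}(Z)$ both have density at least $1/D$. By (F3), an element of $A$ is then linked to an element of $Z$, which is impossible. So $|Z|<2^b$.

Order the strings $z$ so that a smaller $p(z)$ makes $z$ larger, breaking ties lexicographically. The set $Z$ is upward closed in this order. By Lemma A.3, each member of $Z$ has, for some $e\ge0$, a description of length $b-e+O(\log N)$ with log-runtime at most

$$\tau+(k-b)+(\ell-b)+(1+\gamma)e+O(\log N).$$

For large enough $\lambda$, (6) therefore excludes $m\in Z$.

Put $p=p(m)$, and fix $s,s'$ and $g\in\Gamma$ with $h_s(p)\oplus h'_{s'}(m)=g$. Let $y$ be the last $\ell-b$ bits of $\pi'_{s'}(m)$. Define

$$x=p\,\sigma(p)\,y.$$

The construction gives (ii). For (iii), use $\pi'_{s'}(m)=(h_s(p)\oplus g)\,y$. The parameters and the indices of $s,s',g$ take $O(\log N)$ bits.

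Suppose (i) fails. Then some $w\in\{0,1\}^k$ extends a program printing $x$ within $2^\tau$ steps. Lemma A.1 gives $w\succ p$, so $w\in A$. Lemma A.3 describes $w$ with $b-e+O(\log N)$ bits and log-runtime $\tau+k-b+(1+\gamma)e+O(\log N)$, for some $e\ge0$. From $w$ we compute $x$ and then $m$, within bounds of the same form. For large enough $\lambda$ this contradicts (6). ∎

### A.6 Proof of Theorem 3.3: Staircases

Take $\lambda=O(\log N)$ from Lemma A.4 for the size bound $N^3$, and put $\Lambda=2(q+1)\lambda$. Since $q\le n$, all parameters passed to the lemma below are at most $N^3$. Choose $C$ so that $\Delta$ is at least a sufficiently large constant multiple of $\Lambda$. In particular, $\Delta\ge5\Lambda$.

Start with any $x_q$ of length $k_q+\lambda+1$ such that $K(x_q)>k_q+\lambda$. By Kraft's inequality, at least half of the strings of that length qualify. For $i=q,\dots,1$, obtain $x_{i-1}$ from Lemma A.4 with

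$$m=x_i,\qquad b=k_i,\qquad k=k_{i-1}+\lambda,\qquad\tau=\tau_i+\Lambda.$$

The lengths are $|x_i|=k_i+(q-i+1)(\lambda+1)\le k_i+\Lambda$.

**The lemma applies at each step.** Suppose $x_q,\dots,x_i$ have been constructed. By (i) and the choice of $x_q$, we have $\kappa_{x_l}(\tau_{l+1}+\Lambda)>k_l+\lambda$ for $i\le l\le q$. If $2^\lambda$ is chosen to dominate the simulation overhead, (iii) gives

$$\kappa_{x_l}(j+2\lambda)\le\kappa_{x_{l-1}}(j)+2\lambda\qquad(l>i)$$

for $0\le j\le N^3$ and for $j=\infty$. Iterating yields

$$\kappa_{x_i}\big(\tau_{l+1}+\Lambda-2(l-i)\lambda\big)>k_l+\lambda-2(l-i)\lambda\qquad(i\le l\le q).\tag{7}$$

To verify (6) for $i\ge1$, it suffices to prove $\kappa_{x_i}(j)>k_i+\lambda-e$ at

$$j=\tau_i+d_i+3\Lambda+(1+\gamma)e.$$

If $j\le\tau_{i+1}$, this follows from (7) with $l=i$. Otherwise $\tau_l<j\le\tau_{l+1}$ for some $l$ with $i<l\le q$. Summing (1) gives

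$$\tau_l\ge\tau_i+d_i+(1+\gamma)(k_i-k_l)+5\Lambda.$$

Since $\gamma\le1$, it follows that $e>k_i-k_l+\Lambda$. Now (7) gives

$$\kappa_{x_i}(j)>k_l+\lambda-\Lambda>k_i+\lambda-e,$$

as required.

**The profile.** Cut $x_0$ to $n$ bits, or pad it with zeros, and call the result $x$. At most $\Lambda$ bits are removed. So $x_0$ is recovered in polynomial time from $x$ and $O(\Lambda)$ further bits. In (7) with $i=0$, the time argument is at least $\tau_{l+1}+2\lambda$. Hence $\kappa_x(\tau_{l+1})\ge k_l-O(\Lambda)$ for every $l$.

Conversely, $x$ is computed from $x_i$ by $i$ applications of (ii). This description has $k_i+O(\Lambda)$ bits. Because $\tau_l+d_l$ increases with $l$, its runtime is at most $2^{\tau_i+d_i+O(\Lambda)}$. This proves (2).

**The count.** By (iii), $x$ and $O(\Lambda)$ advice bits determine $x_q$. There are at least $2^{k_q+\lambda}$ choices of $x_q$, so we obtain at least $2^{k_q-O(\Lambda)}$ distinct strings $x$. ∎

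### A.7 Proof of Theorem 3.4: Shapes

**(i)** Every string in question has $K(x)\le f(J)+\delta$, so Kraft's inequality gives the upper bound.

For the lower bound, let $\gamma=\min\{1,\frac1{2\alpha}-1\}$ and $d=\lceil C'\sqrt{J\log(n+J)}\rceil$, with $C'$ large. Put $k_i=\lceil f(0)\rceil-id$. Let $q$ be the largest index with $k_q\ge f(J)$. For $i\le q$, let $\tau_i$ be the least nonnegative integer with $f(\tau_i)\le k_i$.

Then $\tau_q\le J$ and $q\le(J+1)/d$. Thus $\Delta=O((J/d+1)\log(n+J))$, which is at most $\gamma d-1$ for large $C'$. For $1\le i<q$, the Lipschitz condition gives

$$\tau_{i+1}-\tau_i\ge d/\alpha-1\ge(2+\gamma)d+\Delta.$$

So Theorem 3.3 applies. Let $x$ satisfy (2), and let $j\ge\Delta$ with $\tau_i\le j<\tau_{i+1}$. Then

$$k_i-d-1\le f(j)\le k_i,\qquad k_i-\Delta\le\kappa_x(j)\le k_{\max(i-1,0)}+\Delta.$$

The error is therefore $O(d)$.

**(ii)** Let $J=n$ and $w=\lfloor\sqrt J\rfloor$. Take $\lfloor J/(2w)\rfloor$ consecutive intervals of length $2w$. In each, let the curve fall at slope $\alpha$ in exactly one of the two halves, and let it end at zero. This gives $2^{\lfloor J/(2w)\rfloor}$ curves. Any two differ by $\alpha w$ at some $j\ge w$.

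At precision $\delta<\alpha w/2$, they require distinct strings of complexity at most $\delta$. There are at most $2^\delta<2^{w/4}$ such strings, which is too few for large $J$. ∎

### A.8 Proofs for the Three Priors

Write $E_{q-1}=\hat E$ and $E_q=E$. Apply Theorem 3.3 to the staircase and to its first $q-1$ drops. Together with Kraft's inequality, this gives

$$2^{k_l-\Delta}\le|E_l|\le2^{k_l+\Delta}\qquad(l=q-1,\,q).\tag{8}$$

**Proof of Proposition 4.1.** The conditional probability is $|E_q|/|E_{q-1}|$. Apply (8). ∎

**Proof of Proposition 4.2.** Each $x\in E$ has $M(x)\ge2^{-k_q-\Delta}$. By (8), $M(E)\ge2^{-2\Delta}$, while $M(\hat E)\le1$. ∎

**Proof of Theorem 4.3.** Every record occurs. Indeed, given $\rho$, start a curve at $f(0)=n$. Let it fall at slope $1/3$ in the windows with $\rho_i=1$ and stay constant elsewhere. A string supplied by Theorem 3.4 gains at least $3\delta$ bits in each marked window and at most $2\delta$ in each other window. Its record is $\rho$.

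The map $x\mapsto(|x|,\rho(x))$ is computable, and exhaustive search gives it a computable right inverse. We use the coding theorem (Li & Vitányi, 2019): $M(x)=\Theta(2^{-K(x)})$, and every lower semicomputable semimeasure $P$ satisfies $P(y)=O(2^{K(P)-K(y)})$.

Applied to the image of $M$, it bounds the mass of $(n,\rho)$ above by $O(2^{-K(n,\rho)})$. The right inverse supplies a string of complexity at most $K(n,\rho)+O(1)$, which gives the matching lower bound. In the same way, the strings of length $n$ have total mass $\Theta(2^{-K(n)})$. Dividing proves (i).

The function $(n,\rho)\mapsto2^{-K(n)}\nu(\rho)$ is a lower semicomputable semimeasure on lengths and their records. By (i),

$$\mu_n(\rho)\ge2^{-K(\nu)-O(1)}\nu(\rho).$$

As in Solomonoff (1978), the chain rule identifies the sum in (ii) with $\mathbb E_\nu\log(\nu(\rho)/\mu_n(\rho))$, which proves (ii). For (iii), let $\nu$ be concentrated on the all-ones sequence. ∎

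**Proof of Proposition 4.4.** Let $l\in\{q-1,q\}$. By (2) with $i=0$, each $x\in E_l$ has $Kt(x)\le k_0+2\Delta$. So (8) gives $S(E_l)\ge2^{k_l-k_0-3\Delta}$.

Condition (1) and $\tau_1\ge d_1$ imply $\tau_i\ge k_0-k_i$. Consider a program $p$ for $x\in E_l$ with log-runtime $j\in[\tau_i,\tau_{i+1}]$, where $i\le l$. By (2),

$$|p|+j\ge k_i-\Delta+\tau_i\ge k_0-\Delta.$$

By Kraft's inequality, all programs slower than $2^{\tau_{l+1}}$ contribute at most $2^{-\tau_{l+1}}\le2^{k_l-k_0}$ in total. Hence

$$S(E_l)\le|E_l|\,2^{\Delta-k_0}+2^{k_l-k_0}\le2^{k_l-k_0+2\Delta+1}.$$

Dividing the estimates for $l=q$ and $l=q-1$ proves the proposition. ∎
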